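# Structure Adaptation at Small Horizons Is Hard in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured stochastic bandit, the vector of mean rewards is known to lie in a given set. A single subroutine, weighted least squares over that set, is enough to reach the asymptotically optimal regret efficiently. The guarantees of such algorithms, however, take effect only after exponentially many rounds. It has been open whether a general efficient method can exploit structure at small horizons, and whether the structures that help at small horizons can be characterised.

We give negative answers. Consider structures on $K$ arms that are unions of two explicitly listed product sets, so that least squares takes linear time. We prove that approximating their minimax regret within a factor $K^{1/12}$ is PSPACE-hard. Under standard complexity assumptions, no polynomial-time algorithm comes within that factor of the optimum, and no min-max formula with boundedly many alternations describes it.

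For algorithms that access the structure through an optimisation oracle, our bound is unconditional. With polynomially many calls their regret can be $\Omega(K)$ when $O(\ln T)$ is attainable, for horizons $T$ up to $e^{\Omega(K)}$.

## 1 Introduction

A stochastic bandit algorithm repeatedly pulls one of $K$ arms and tries to collect as much reward as the best arm would. Prior knowledge about the means can reduce its regret a great deal, because one arm may carry information about the others. As the horizon $T$ grows, the value of this knowledge is well understood. The optimal regret is a constant times $\ln T$, and the constant solves an optimisation problem (Lai & Robbins, 1985; Graves & Lai, 1997; Combes et al., 2017).

Degenne, Shao and Koolen (2020) asked for algorithms that apply to any structure, have small regret and are cheap to run. They obtained all three asymptotically, with algorithms that touch the structure only through a least-squares subroutine. Their bounds allow an exponentially long initial phase in which the structure is of no use, and such a phase is visible in their experiments. They named as the main open problem of the area to characterise when adaptation happens at small horizons, or to find methods that achieve it.

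We study this problem for arbitrary algorithms, and show that the obstacle is computational. A structure can be trivial to optimise over, and exploitable from the first rounds, while finding out how to exploit it is as hard as any problem solvable in polynomial space.

### 1.1 Structured stochastic bandits

Arm $k\in[K]$ gives independent Gaussian rewards with mean $\mu^k$ and variance 1. The vector $\mu$ lies in a *structure* $\mathcal M\subseteq[0,1]^K$. All our structures are finite, and each of their instances has a unique best arm $i^*(\mu)$. The gaps are $\Delta^k=\max_j\mu^j-\mu^k$. If $k_t$ is the arm pulled in round $t$, the regret and the minimax regret are

$$R_T=\sum_{t=1}^T\Delta^{k_t},\qquad R_T^*(\mathcal M)=\inf_{\text{policy}}\ \max_{\mu\in\mathcal M}\ \mathbb E_\mu R_T .$$

Policies may be randomised and may know $T$. The Graves–Lai constant is

$$V^{\mathcal M}(\mu)=\inf\Big\{\sum_kN^k\Delta^k:\ N\ge0,\ \ \sum_kN^k\frac{(\mu^k-\lambda^k)^2}{2}\ge1\ \text{ for all }\lambda\in\mathcal M\text{ with }i^*(\lambda)\ne i^*(\mu)\Big\}.$$

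The algorithms of Degenne et al. have regret $(V^{\mathcal M}(\mu)+o(1))\ln T$. In each round they make $O(K)$ calls to the *alt-min oracle*

$$(\theta,\alpha,j,k)\ \mapsto\ \operatorname*{argmin}_{\lambda\in\mathcal M:\ \lambda^k\ge\lambda^j}\ \sum_i\alpha^i(\theta^i-\lambda^i)^2 .$$

Our black-box bound allows a stronger oracle.

**Definition 1.** A *minimisation oracle* takes any function $F:[0,1]^K\to\mathbb R\cup\{\infty\}$. It returns the lexicographically first minimiser of $F$ over $\mathcal M$, or reports that $F=\infty$ on $\mathcal M$.

This covers alt-min, membership tests and optimistic indices. With a randomly perturbed objective it also covers posterior sampling. In our white-box bound the algorithm instead receives a full description of the structure, built from sets of the following kind.

**Definition 2.** An *explicit product set* $Y\subseteq\{0,1\}^m$ is given by a partition of the coordinates into groups and a non-empty list of allowed patterns for each group. It consists of the words that show an allowed pattern on every group.

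"Polynomial time" means polynomial in $T$ and in the length of the description. A polynomial-time algorithm reads rewards to polynomially many digits.

### 1.2 Contributions

- We prove that it is PSPACE-hard to tell whether a structure has minimax regret at most $K^\varepsilon\ln T$ at all horizons, or of order at least $K^{1/11}$ at horizon $K^4$ (Theorem 3). In both cases the alt-min oracle runs in linear time, and every Graves–Lai constant is $O(\ln K)$.
- We deduce that, unless complexity classes collapse, there is no efficient general method for small horizons, and no characterisation of the minimax regret by a min-max formula of bounded depth (Corollary 4).
- We prove without any assumption that an exponentially long initial phase is unavoidable for oracle-efficient algorithms, even on structures where it is statistically unnecessary (Theorem 1).

### 1.3 Related work on finite-time adaptation and hardness

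For linear bandits, an efficient algorithm combines asymptotic optimality with good finite-time bounds (Kirschner et al., 2021). For general structures, Jun and Zhang (2020) and Wagenmaker and Foster (2023) give finite-time bounds, and the latter show that learning the optimal allocation can be slow for statistical reasons. The decision-estimation coefficient bounds the minimax regret from both sides, with a gap that involves the estimation complexity of the class (Foster et al., 2021). None of these results excludes an efficient method that adapts as early as is statistically possible.

The closest result to ours is by Brukhim et al. (2025). They construct a class with efficient empirical risk minimisation in which two queries suffice to find the best action, but doing so is NP-hard. Their action set is exponentially large, so their result does not constrain algorithms that may spend time polynomial in the number of arms. Our results do. PSPACE-hardness also rules out characterisations, which NP-hardness cannot. The oracle lower bounds of Hazan and Koren (2016) likewise concern time sublinear in the number of actions, and the undecidability result of Hanneke and Yang (2023) concerns infinite action sets.

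Planning under partial observation is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987). That proof relies on a state that forces the order of the moves, and a bandit has no state. Computing the exact depth of an optimal deterministic decision tree is PSPACE-hard in several settings (Chan, 2013; Loff & Milovanov, 2025). We need more: a polynomial gap, against randomised algorithms, for structures that are easy to optimise over.

We borrow several ideas. Suboptimal arms that encode the best arm appear in Amin et al. (2011) and Jun and Zhang (2020). The search for a violated constraint was studied by Lovász et al. (1995). Atserias and Müller (2020) use a witness to walk through a purported refutation. Our reduction combines this idea with IP = PSPACE, the transformation of Fiat and Shamir (1986), round-by-round soundness (Canetti et al., 2019), hash chaining (Damgård, 1989; Merkle, 1989), random relabelling as in the generic group model (Shoup, 1997) and variable splitting (Guignard & Kim, 1987).

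## 2 Constructions and Results

### 2.1 Two Candidate Arms

Both constructions have the same shape. Fix $\Delta\in(0,1/4]$ and let $m=K-2$. For $y\in\{0,1\}^m$ and $b\in\{0,1\}$ put

$$\mu(y,b)=\Big(\tfrac34,\ \ \tfrac34+(2b-1)\Delta,\ \ \tfrac{y_1}2,\dots,\tfrac{y_m}2\Big),\qquad \mathcal M(Y_0,Y_1)=\{\mu(y,b):\ b\in\{0,1\},\ y\in Y_b\}.$$

The best arm is $1+b$. The last $m$ arms are *auxiliary*. Their gaps lie in $[1/4,1]$, and they are useful only for what they reveal about $b$. Ignoring them and running UCB on the two candidates gives regret $O(\ln T/\Delta)$ (Auer et al., 2002).

When $b=1$, pulling the best arm excludes every alternative, so $V^{\mathcal M}(\mu)=0$. When $b=0$, all alternatives agree with $\mu$ on the best arm. These two facts give the regularity assumption of Degenne et al.

If $Y_0$ and $Y_1$ are explicit product sets, alt-min takes linearly many arithmetic operations. One enumerates $b$ and the values of arms $j$ and $k$, which gives at most eight cases, and minimises over each group separately.

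Our lower bounds compare the real interaction with one in which only arm 2 carries information about $b$. Fix an algorithm, a horizon $T$ and an integer $q\ge1$. The *stopped run* records the algorithm's random seed, oracle calls and answers, pulls and rewards. It ends at round $T$ or at the $q$-th auxiliary pull, whichever comes first.

For $b\in\{0,1\}$, let $\mathbb P_b$ be the law of the interaction with a random structure and a random instance of the form $\mu(y,b)$. A *decoy* is a pair of laws $\mathbb D_0,\mathbb D_1$ generated as follows. A random variable $\omega$, whose law does not depend on $b$, fixes the auxiliary means and the answer to every possible oracle call. Under $\mathbb D_b$ the two candidates have the means they have in $\mu(\cdot,b)$.

**Lemma 1.** *Let $T\ge\Delta^{-4}$. Let $G$ be an event determined by $\omega$ and the stopped run. Suppose that $\mathbb D_0(G)\ge3/4$, and that $\mathbb P_b(E)\ge\mathbb D_b(E\cap G)$ for both $b$ and every event $E$ of the stopped run. Then, with $c_0=e^{-8}/80$,*

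$$\tfrac12\big(\mathbb E_{\mathbb P_0}R_T+\mathbb E_{\mathbb P_1}R_T\big)\ \ge\ c_0\min\{q,\ \ln T/\Delta\}.$$

The proof, in Appendix A, is a change of measure in the style of Lai and Robbins.

### 2.2 Oracle Access

In the first construction, the auxiliary arms spell out a word of a long error-correcting code. The bit $b$ is a random function of a few secret positions of that word. A policy that knows the structure reads only those positions.

To find the secret positions through the oracle, an algorithm would need to see two codewords that nearly agree on them, and this is unlikely. The algorithm can therefore use the oracle only after it has identified the whole codeword.

**Theorem 1.** *There are absolute constants $c,C,K_0>0$ such that the following holds. For all $K\ge K_0$, all integers $1\le Q\le e^{K/50}$ and all $\Delta\in(0,1/4]$, there is a family $\mathcal F$ of structures on $K$ arms with these properties.*

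1. *Every $\mathcal M\in\mathcal F$ has $V^{\mathcal M}(\mu)\le32$ at every instance, and $R_T^*(\mathcal M)\le C\ln(QT)$ for all $T\ge2$.*
2. *Let $T\ge\Delta^{-4}$. Any algorithm that knows $\mathcal F$, and accesses $\mathcal M$ only through at most $Q$ calls to a minimisation oracle, has*
$$\mathbb E_\mu R_T\ \ge\ c\min\{K,\ \ln T/\Delta\}\qquad\text{for some }\mu\in\mathcal M\in\mathcal F .$$
3. *For all $T\ge2$, at most one alt-min call suffices for regret $C\min\{K+\ln T,\ \ln T/\Delta\}$ on all of $\mathcal F$.*

The proof is in Appendix B. Take $\Delta=1/K$ and $Q=T^a$ for a fixed integer $a\ge1$. For every horizon $K^4\le T\le e^{K/(50a)}$, an algorithm with $Q$ calls then loses a factor $\Omega(K/\ln T)$ against the optimum. By part 3, this factor has the right order on $\mathcal F$.

In particular, sharper confidence regions cannot remove the initial phase of the saddle-point algorithms.

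### 2.3 Noise-Free Case

Theorem 1 leaves open that an algorithm does better when it sees the structure. To rule this out we first build a noise-free search problem. Let $\mathbb F$ be the field with $p$ elements, for a prime $p\ge5$. We use IP = PSPACE in the following form.

**Theorem 2** (Lund et al., 1992; Shamir, 1992; Shen, 1992). *Let $\psi$ be a quantified Boolean formula of length $n$. In time polynomial in $n$ and $\ln p$, one can construct a Boolean circuit that accepts or rejects transcripts $(f_1,\gamma_1,\dots,f_h,\gamma_h)$, with $f_j\in\mathbb F^{D+1}$ and $\gamma_j\in\mathbb F$, such that the following holds.*

- *If $\psi$ is true, each $f_j$ can be chosen as a function of $\gamma_1,\dots,\gamma_{j-1}$ so that the transcript is accepted for all $\gamma_1,\dots,\gamma_h$.*
- *If $\psi$ is false, each prefix $(f_1,\gamma_1,\dots,f_j)$ has a set of at most $D$ exceptional values. In every accepted transcript, some $\gamma_j$ is exceptional for its prefix.*

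In Shen's protocol, $f_j$ is a polynomial of degree at most $D$. If it differs from the honest polynomial, the exceptional values are the points where the two agree. Otherwise there are none.

We turn this protocol into a game whose outcome is a running sum. In step $i=1,\dots,\ell$, a player chooses a bit $w_i$ and receives a reply $u_i\in\mathbb F$. Given functions $g_i:\mathbb F\times\{0,1\}\times\mathbb F\to\mathbb F$, the play is *winning* if

$$\sum_{i=1}^{\ell}g_i(u_\ell,w_i,u_i)=0 .$$

**Lemma 2.** *From $\psi$ and $p$ one can construct such a game in time polynomial in $n$ and $\ln p$, with $\ell\le(n\ln p)^{a_0}$ for an absolute constant $a_0$, so that the following holds.*

- *If $\psi$ is true, the player has a strategy that wins against all replies.*
- *If $\psi$ is false, there are sets $B(w_1,u_1,\dots,w_i)\subseteq\mathbb F$ of size at most $\ell$ such that every winning play has $u_i\in B(w_1,u_1,\dots,w_i)$ for some $i$.*

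A bandit learner may pull any arm at any time, so it can skip moves and take moves back. We therefore store the game in tables. One table produces the replies by hashing the moves. The others keep the running sums at scrambled addresses, which can be found cheaply only by playing from the start.

**Nodes.** A *node* is a tuple $(i,r,u,v)$ with $i\in[\ell]$ and $r,u,v\in\mathbb F$, or a *root* $(0,r,0,0)$. Here $i$ is the step, $r$ a guess of the last reply, $u$ the current reply and $v$ an address.

**Variables.** All variables take values in $\mathbb F$. They are:

- a reply $H_i(u,\beta)$ for each $i\in[\ell]$, $u\in\mathbb F$ and $\beta\in\{0,1\}$;
- a sum $S(\nu)$ for each non-root node $\nu$, with the convention $S(\nu)=0$ at roots;
- a pointer $P(\nu,\beta)$ for each node $\nu$ with step $i<\ell$ and each $\beta\in\{0,1\}$.

**Constraints.** There are three kinds.

- *Step.* For each node $\nu=(i-1,r,u,v)$ with $i\in[\ell]$, and all $\beta,u',v'$: if $H_i(u,\beta)=u'$ and $P(\nu,\beta)=v'$, then $S(i,r,u',v')=S(\nu)+g_i(r,\beta,u')$.
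- *End.* For all $r,v$: $S(\ell,r,r,v)\neq0$.
- *Distinctness.* For all $v\ne v'$: $S(\ell,0,0,v)\ne S(\ell,0,0,v')$.

There are $O(\ell p^5)$ variables and constraints. Each constraint involves at most four variables and can be satisfied on its own.

The *hard assignment* is drawn as follows. The replies are independent and uniform. The maps $v\mapsto S(i,r,u,v)$, for $i\ge1$, are uniform permutations of $\mathbb F$, independent of each other and of the replies. Each pointer takes the unique value that satisfies its step constraints. The only violated constraints are then the end constraints at the *exits*, which are the nodes $(\ell,r,r,v)$ with sum zero.

**Lemma 3.**

1. *Every assignment violates some constraint.*
2. *If $\psi$ is true, a deterministic procedure finds a violated constraint of any assignment by reading at most $3\ell$ variables.*
3. *If $\psi$ is false and $\ell\le q\le\sqrt p/10$, any randomised procedure that reads at most $q$ variables of the hard assignment reads the sum at an exit with probability at most $1/4$.*

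Lemmas 2 and 3 are proved in Appendix C.

### 2.4 From Constraints to Bandits

Each variable is stored in $\kappa=\lceil\log_2p\rceil$ bits, read as an integer modulo $p$. The auxiliary arms hold one *main copy* of every variable. For each constraint they also hold a *block*, which contains a private copy of each variable of that constraint. We define

$$Y_0=\{y:\ \text{all copies of each bit agree}\},\qquad Y_1=\{y:\ \text{each block satisfies its constraint}\}.$$

Both are explicit product sets. The groups of $Y_0$ are the sets of copies of one bit. The groups of $Y_1$ are the individual main bits and the blocks, and a block has at most $(2p)^4$ patterns.

Neither set requires consistency and satisfaction together, so optimisation is easy. Telling the two sets apart amounts to finding a violated constraint.

### 2.5 Main Result

**Theorem 3.** *For every $\varepsilon>0$ there is a polynomial-time reduction that maps a quantified Boolean formula $\psi$ to explicit product sets $Y_0,Y_1\subseteq\{0,1\}^{K-2}$, with $K\ge|\psi|$, and to an efficiently samplable prior on the pairs $(y,b)$ with $y\in Y_b$. For every $\Delta\in(0,1/4]$, the structure $\mathcal M=\mathcal M(Y_0,Y_1)$ has these properties.*

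1. *$V^{\mathcal M}(\mu)\le32\log_2(2K)$ for all $\mu\in\mathcal M$.*
2. *If $\psi$ is true, then $R_T^*(\mathcal M)\le K^\varepsilon\ln T$ for all $T\ge2$.*
3. *If $\psi$ is false, then for all $T\ge\Delta^{-4}$ every policy has expected regret at least $c_0\min\{K^{1/11},\ \ln T/\Delta\}$ under the prior.*

Asymptotically, the two cases obey the same bound. Take $\Delta=1/K$ and $\varepsilon$ small. In the first case, regret $K^\varepsilon\ln T$ is attainable at every horizon. In the second, it is unattainable from $T=K^4$ until $\ln T$ is of order $K^{1/11-\varepsilon}$.

Call $\Gamma$ a *bounded min-max formula* if

$$\Gamma(\mathcal M,T)=\max_{z_1}\min_{z_2}\cdots F(\mathcal M,T,z_1,\dots,z_j),$$

where $j$ is fixed, the $z_i$ are strings of polynomial length and $F$ is computable in polynomial time. After discretisation, the largest Graves–Lai constant and the squared-error decision-estimation coefficient have this form. We write PH for the polynomial hierarchy.

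**Corollary 4.** *Consider the structures $\mathcal M(Y_0,Y_1)$ with explicit product sets $Y_0,Y_1$ and rational $\Delta$.*

1. *Approximating $1+R_T^*(\mathcal M)$ within a factor $K^{1/12}$ is PSPACE-hard.*
2. *If a polynomial-time algorithm always has $\max_\mu\mathbb E_\mu R_T\le K^{1/12}(1+R_T^*(\mathcal M))$, then PSPACE = BPP. If it achieves this with the help of an oracle in PH, then PSPACE = PH.*
3. *If a bounded min-max formula always satisfies $\Gamma\le1+R_T^*\le K^{1/12}\,\Gamma$, then PSPACE = PH.*

Theorem 3 and Corollary 4 are proved in Appendix D.

## 3 Open Questions in Structured Bandits

Our results concern methods that must work for every structure with a tractable alt-min oracle. They place no limit on linear, unimodal or other particular structures. They show that a general finite-time theory needs a hypothesis beyond tractable least squares.

Convexity of the set of instances sharing a best arm is a natural candidate, and our structures do not have it. In the setting of Section 2.1, disjoint convex sets would be separated by a hyperplane, which gives a fixed design for deciding $b$. We do not know the weakest hypothesis that suffices.

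The gap is nearly linear in $K$ in Theorem 1, but only a small power of $K$ in Theorem 3. We have not proved hardness within $K^{1-\varepsilon}$ for explicit structures with a polynomial-time oracle. The loss comes from the size of the tables and from hash collisions.

Finally, our results do not describe when a particular algorithm, such as those of Degenne et al., leaves its initial phase on a particular structure. That narrower question remains open.

## A Change of Measure

*Proof of Lemma 1.* Let $n_0=\ln T/(16\Delta^2)$. Since $\Delta^2\ge T^{-1/2}$, we have $n_0\le T/2$. Let $N$ be the number of pulls of arm 2 in the stopped run. Let $\xi_s$ be the $s$-th reward of arm 2 minus $(3/4-\Delta)$. Define three events:

- $E_1$: the stopped run has $q$ auxiliary pulls;
- $E_2$: $N>n_0$;
- $E_3$: neither $E_1$ nor $E_2$ holds, and $\sum_{s\le N}\xi_s\ge-4\sqrt{n_0}$.

By Kolmogorov's maximal inequality, their union has $\mathbb D_0$-probability at least $15/16$. Since $\mathbb D_0(G)\ge3/4$, some $j$ has $\mathbb D_0(E_j\cap G)\ge11/48\ge1/5$.

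If $j=1$, then $\mathbb E_{\mathbb P_0}R_T\ge q/20$. If $j=2$, then $\mathbb E_{\mathbb P_0}R_T\ge n_0\Delta/5=\ln T/(80\Delta)$.

Suppose $j=3$. The two decoy laws differ only in the mean of arm 2. On $E_3$, their likelihood ratio for $\omega$ and the stopped run is

$$\frac{d\mathbb D_1}{d\mathbb D_0}=\exp\Big(2\Delta\sum_{s\le N}\xi_s-2\Delta^2N\Big)\ \ge\ \exp\big(-8\Delta\sqrt{n_0}-2\Delta^2n_0\big)\ \ge\ e^{-8-4\Delta^2n_0}=e^{-8}T^{-1/4},$$

where we used $8z\le2z^2+8$. Hence $\mathbb P_1(E_3)\ge\mathbb D_1(E_3\cap G)\ge e^{-8}T^{-1/4}/5$.

On $E_3$ the run lasts $T$ rounds, and at least $T/2$ of them avoid arm 2. When $b=1$, each such round costs at least $\Delta$. Therefore

$$\mathbb E_{\mathbb P_1}R_T\ \ge\ \frac{e^{-8}}{10}\Delta T^{3/4}\ \ge\ \frac{e^{-8}}{10}\,\frac{T^{1/4}}{\Delta}\ \ge\ \frac{e^{-8}}{40}\,\frac{\ln T}{\Delta}.$$

Halving the bound in each case proves the lemma. ∎

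## B Oracle Lower Bound Proof

### B.1 The family

All distances below are Hamming distances. By Hoeffding's inequality, a ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. The greedy Gilbert–Varshamov construction thus gives a code $X\subseteq\{0,1\}^m$ with $|X|\ge e^{m/8}$ and pairwise distances above $m/4$.

Let $d=\lceil40\ln(132Q)\rceil$. Let $W$ be the size of a ball of radius $d/200$ in $\{0,1\}^d$, so that

$$W\le(200e)^{d/200}\le e^{0.032d}.$$

Give each $z\in\{0,1\}^d$ a uniform priority in $[0,1]$ and a fair bit, all independent. Call $z$ *active* if its priority is strictly smallest in its ball of radius $d/200$. The *status* $\sigma(z)$ is its bit if $z$ is active, and $\bot$ otherwise. This is Matérn's hard-core thinning, and it has three properties:

- each status equals 0, and equals 1, with probability $1/(2W)$;
- active words are more than $d/200$ apart;
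- words at pairwise distances above $d/100$ have independent statuses, since their balls are disjoint.

Draw positions $I=(I_1,\dots,I_d)$ independently and uniformly from $[m]$, and write $x_I=(x_{I_1},\dots,x_{I_d})$. Put

$$Y_b=\{x\in X:\ \sigma(x_I)=b\}.$$

The family $\mathcal F$ consists of all non-empty structures $\mathcal M(Y_0,Y_1)$ that can arise in this way.

### B.2 Upper bounds

Consider a set of words of length $d'$ with pairwise distances at least $\delta d'$. Suppose each coordinate of one of them is observed through $n_1$ pulls. By the Gaussian tail bound and a union bound, least-squares decoding fails with probability at most

$$2^{d'}\exp(-n_1\delta d'/32). \tag{1}$$

*Part 1.* The sets $Y_0$ and $Y_1$ are disjoint subsets of $X$. Hence every alternative differs from the instance on more than $m/4$ auxiliary arms, each with divergence $1/8$. The weights $N^k=32/m$ on the auxiliary arms are feasible, so $V^{\mathcal M}(\mu)\le32$.

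A policy that knows $(I,\sigma)$ pulls each of the $d$ positions $n_1=\lceil6400(1+\ln T/d)\rceil$ times. It decodes $x_I$ among the active words and commits to the candidate indicated by the status. By (1) it errs with probability at most $1/T$. Its regret is at most $n_1d+1\le C\ln(QT)$.

*Part 3.* By (1), $O(m+\ln T)$ pulls identify $x\in X$ with error probability at most $1/T$. One alt-min call, with centre $\mu(x,1)$, unit weights and constraint $\lambda^2\ge\lambda^1$, then shows whether $b=1$. The other term of the minimum is attained by UCB on the two candidates.

### B.3 Lower bound

Define $\mathbb P_b$ as follows. Draw $I$ and an independent uniform $x^*\in X$. Draw $\sigma$ conditionally on $\sigma(x^*_I)=b$. The instance is $\mu(x^*,b)$, which belongs to the resulting structure.

We implement an oracle call as a scan. Sort the vectors $\mu(x,b')$, for $x\in X$ and $b'\in\{0,1\}$, by objective value. Break ties lexicographically and discard infinite values. Go through the list, *looking up* the status $\sigma(x_I)$ of each word $x$, and stop when it equals $b'$.

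In the decoy, lookups return independent statuses $\sigma'(x)$, for $x\in X$, with the same marginal law. We take $\omega=(I,x^*,\sigma')$ with independent components. The auxiliary means are $x^*/2$.

Let $q=\lfloor m/16\rfloor$. Let $G$ be the event that, during the stopped run,

- $x^*$ is not looked up, and
- the restrictions to $I$ of $x^*$ and of the distinct words looked up are pairwise more than $d/100$ apart.

Fix $I$, $x^*$, the algorithm's seed and the reward noise. The run is then a function of the statuses looked up. On $G$ these statuses belong to disjoint balls, which are also disjoint from the ball of $x^*_I$. So each outcome in $G$ has the same probability under $\mathbb P_b$ as under $\mathbb D_b$, namely the product of the marginals. This gives $\mathbb P_b(E)\ge\mathbb D_b(E\cap G)$.

It remains to show that $\mathbb D_0(G)\ge3/4$. Let $n_2=32QW$. For $K\ge K_0$ we have $n_2\le(132Q)^3\le e^{m/16}$.

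**Too many lookups.** Whatever the past, a lookup of a new word ends the current call with probability $1/(2W)$. The expected number of distinct words looked up is therefore at most $2WQ$. It exceeds $n_2$ with probability at most $1/16$.

**Finding $x^*$.** Let $A$ be the event that $x^*$ is among the first $n_2$ distinct words looked up. Let $\mathbb D'$ be $\mathbb D_0$ with all auxiliary means replaced by $1/4$. Under $\mathbb D'$ the lookups are independent of $x^*$, so $\mathbb D'(A)\le n_2/|X|\le e^{-m/16}$.

Each auxiliary pull adds $1/32$ to the Kullback–Leibler divergence from $\mathbb D_0$ to $\mathbb D'$. The data-processing inequality gives

$$\mathbb D_0(A)\cdot\frac m{16}-\ln2\ \le\ \frac q{32}\ \le\ \frac m{512}.$$

Thus $\mathbb D_0(A)\le1/8$ for $K\ge K_0$.

**Close restrictions.** Under $\mathbb D_0$, the positions $I$ are independent of $x^*$ and of the lookups. By Hoeffding's inequality, the restrictions of two distinct codewords are within $d/100$ with probability at most $e^{-2(0.24)^2d}=e^{-0.1152d}$. A union bound over $x^*$ and the first $n_2$ words gives at most

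$$(33QW)^2e^{-0.1152d}\ \le\ (33Q)^2e^{-d/20}\ \le\ 1/16 .$$

The three probabilities sum to at most $1/4$. Lemma 1 now bounds the average regret from below, so some structure and instance attain the bound. This proves part 2 of Theorem 1. ∎

## C Proofs for the Noise-Free Case

### C.1 Proof of Lemma 2

Write the circuit of Theorem 2 with NAND gates. Its inputs encode field elements by $\kappa$ bits, read modulo $p$. The word $w$ lists, in order:

1. the bits of $f_1,\dots,f_h$, where $f_j$ ends at position $i_j$;
2. the bits of $\gamma_1,\dots,\gamma_h$;
3. a value bit and a slack bit for each gate.

Its length $\ell$ is polynomial in $n$ and $\ln p$. Also $D\le\ell$ and $i_h<\ell$.

We impose the following affine equations over $\mathbb F$ on $(w,u)$.

- For each $j$, the bits of $\gamma_j$ encode $u_{i_j}$.
- For each gate with inputs $x,x'$, value $z$ and slack $s$, we have $x+x'+2z-s=2$.
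- The output gate has value 1.

Since $p\ge5$, a gate equation holds modulo $p$ exactly when it holds over the integers. It has a solution $s\in\{0,1\}$ exactly when $z=1-xx'$.

Write the equations as $e_1=\dots=e_L=0$, where $L\le\ell$. None of them involves $u_\ell$. Define

$$\Phi(r)=\sum_{l=1}^Lr^{\,l-1}e_l(w,u).$$

Each $e_l$ is affine. Collecting the terms in $(w_i,u_i)$, and putting the constants with $i=1$, gives $\Phi(r)=\sum_ig_i(r,w_i,u_i)$. This defines the $g_i$. A play is winning exactly when $\Phi(u_\ell)=0$.

Suppose $\psi$ is true. The player follows the strategy of Theorem 2 with $\gamma_j=u_{i_j}$, and then writes down the $\gamma_j$ and the correct gate and slack bits. All equations hold, so $\Phi$ is the zero polynomial and the play wins.

Suppose $\psi$ is false. At step $i_j$, let $B$ be the exceptional set of the prefix $(f_1,u_{i_1},\dots,f_j)$. At step $\ell$, the polynomial $\Phi$ is determined before the reply. If it is non-zero, let $B$ be its set of roots, of which there are fewer than $L$. In all other cases let $B$ be empty.

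Consider a winning play with $u_\ell\notin B$. Then $\Phi$ is the zero polynomial, so all equations hold. The transcript with $\gamma_j=u_{i_j}$ is therefore accepted, and some $u_{i_j}$ is exceptional. ∎

### C.2 Proof of Lemma 3

*Part 1.* If the distinctness constraints hold, then $v\mapsto S(\ell,0,0,v)$ is a bijection of $\mathbb F$. It takes the value zero, which violates an end constraint.

*Part 2.* Put $u_0=0$ and play the winning strategy against the replies $u_i=H_i(u_{i-1},w_i)$. Let $r=u_\ell$ and $\nu_0=(0,r,0,0)$. For $i=1,\dots,\ell$, move to

$$\nu_i=\big(i,\ r,\ u_i,\ P(\nu_{i-1},w_i)\big)$$

and read $S(\nu_i)$. This reads $3\ell$ variables in total.

If one of the $\ell$ step constraints along the path fails, output it. Otherwise $S(\nu_\ell)=\sum_ig_i(r,w_i,u_i)=0$. Since $u_\ell=r$, the end constraint at $\nu_\ell$ fails.

*Part 3.* We may assume that the procedure is deterministic. Before it reads a pointer $P(\nu,\beta)$ with $\nu=(i-1,r,u,v)$, we make it read $S(\nu)$ and $H_i(u,\beta)$. The pointer then identifies a node whose sum is already determined, and we count that sum as revealed. Roots are revealed from the start.

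After removing redundant reads, there are at most $s=3q$ operations, of three kinds.

- A *hash* reads a new reply $H_i(u,\beta)$.
- A *jump* reads a sum that has not been revealed.
- A *follow* reads a pointer. It evaluates the inverse of one of the permutations at a known value.

Each operation is thus one query to the reply table, to a permutation or to its inverse. Given the past, the answer to a hash is uniform on $\mathbb F$. The answer to a jump is uniform on a set of at least $p-s$ values.

**The hash graph.** Its vertices are the pairs $(i,u)$ with $0\le i\le\ell$ and $u\in\mathbb F$. A hash adds an edge labelled $\beta$ from $(i-1,u)$ to $(i,H_i(u,\beta))$, and *marks* both endpoints. A jump to a node $(i,r,u,v)$ marks the vertex $(\ell,r)$. The first kind of accident is:

- **(A1)** A new edge ends at a vertex that is already marked.

Until (A1) occurs, each vertex has at most one incoming edge. Its *ancestry* is the unique maximal path that ends at it, possibly of length zero. All vertices on the ancestry of a marked vertex are marked, so none of them can gain an incoming edge. Hence *the ancestry of a vertex does not change once the vertex is marked*.

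There are two more kinds of accident.

- **(A2)** A hash reads $H_i(u,\beta)$ when the ancestry of $(i-1,u)$ starts at $(0,0)$, and so spells a partial play $(w_1,u_1,\dots,w_{i-1},u_{i-1})$. The answer lies in $B(w_1,u_1,\dots,u_{i-1},\beta)$.
- **(A3)** A jump reads $S(i,r,u,v)$ when $(i,u)$ lies on the ancestry of $(\ell,r)$. The answer equals $-\sum_{j>i}g_j(r,w_j,u_j)$, computed along that ancestry.

At most $2s$ vertices are ever marked. Given that no accident has occurred so far, a hash causes one with probability at most $(2s+\ell)/p$. A jump causes one with probability at most $1/(p-s)\le2/p$. The probability of any accident is therefore at most

$$\frac{s(2s+\ell)}p\ \le\ \frac{21q^2}p\ \le\ \frac14 .$$

**No exit is revealed without an accident.** Suppose that no accident occurs and that an exit $(\ell,r,r,v)$ is revealed. Every revealed node is a root, or was first revealed by a jump, or was first revealed by a follow from a revealed node of the previous step.

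Trace the exit back through follows. We reach a root or a jumped node $\nu=(i,r,u_i,v')$. We also obtain a path in the hash graph from $(i,u_i)$ to $(\ell,r)$, with labels $w_j$ and vertices $(j,u_j)$, such that

$$S(\nu)+\sum_{j>i}g_j(r,w_j,u_j)=0. \tag{2}$$

Suppose $\nu$ is a root. Then (2) says that the path is a winning play. By Lemma 2, some $u_j$ lies in $B(w_1,u_1,\dots,w_j)$. When the $j$-th edge was added, its tail became marked if it was not already. The tail thus had its final ancestry, which consists of the first $j-1$ edges of the path. So (A2) occurred.

Suppose $\nu$ was revealed by a jump. That jump marked $(\ell,r)$, so $(\ell,r)$ already had its final ancestry, which contains the path. By (2), (A3) occurred.

Both cases contradict the absence of accidents. ∎

## D Proof of the Main Result

### D.1 Proof of Theorem 3

We may assume $\varepsilon\le1/10$. Pad $\psi$ so that its length $n$ exceeds a constant that depends on $\varepsilon$. Let $a=\lceil3a_0/\varepsilon\rceil$, and find a prime $p\in[n^a,2n^a]$ by trial division. Apply the construction of Sections 2.3 and 2.4. It takes time polynomial in $p$, and hence in $n$.

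Put $q=\lfloor\sqrt p/10\rfloor$. We have $K=O(\ell p^5\ln p)$. For $n$ large enough,

$$\ell\le p^{\varepsilon/2}\le q,\qquad p\le K\le p^{5.1},\qquad K^{1/11}\le q .$$

**Graves–Lai constant.** Only instances $\mu(y,0)$ need a bound. By Lemma 3(1), the main copies in $y$ violate some constraint. Since $y\in Y_0$, its block for that constraint violates it too. Every word of $Y_1$ therefore differs from $y$ within that block.

The weights $N^k=8$ on the at most $4\kappa$ arms of the block are feasible. Hence $V^{\mathcal M}(\mu)\le32\kappa\le32\log_2(2K)$.

**True formulas.** Let $J=(3\ell+4)\kappa$. The policy reads a bit by pulling its arm $n_1=\lceil32\ln(JT)\rceil$ times and comparing the average reward with $1/4$. Each reading is wrong with probability at most $e^{-n_1/32}\le1/(JT)$.

The policy runs the procedure of Lemma 3(2) on the main copies, which yields a violated constraint. It then reads the block of that constraint. It commits to arm 1 if the block violates the constraint, and to arm 2 otherwise.

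Suppose all of its at most $J$ readings are correct. If $y\in Y_0$, the block agrees with the main copies and violates the constraint. If $y\in Y_1$, the block satisfies it. In both cases the policy commits to the best arm. For large $n$, its expected regret on every instance is thus at most

$$Jn_1+1=O(J\ln J)\cdot\ln T\ \le\ p^\varepsilon\ln T\ \le\ K^\varepsilon\ln T .$$

**The prior.** Draw the hard assignment. Let $y^0\in Y_0$ be the word in which every copy holds the binary representation of its variable. Obtain $y^1\in Y_1$ from $y^0$ by replacing the block of each violated constraint with a fixed satisfying pattern. Draw a fair bit $b$ and output $(y^b,b)$.

This prior is defined whether $\psi$ is true or false. It can be sampled in polynomial time with exponentially small error.

**False formulas.** Let $\mathbb P_b$ be the law of the interaction with $\mu(y^b,b)$. In the decoy, $\omega$ is the hard assignment, and the auxiliary means are $y^0/2$ for both values of $b$. The structure is fixed and known, so oracle calls play no role.

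Let $G$ be the event that the stopped run pulls no arm in the block of a violated constraint. The words $y^0$ and $y^1$ agree outside those blocks. Hence $\mathbb P_b(E)\ge\mathbb D_b(E\cap G)$ for every event $E$ of the stopped run.

Under $\mathbb D_0$, an auxiliary pull can be simulated by reading one variable and adding Gaussian noise. A pull of a candidate needs no reading. The stopped run is thus a randomised procedure that reads at most $q$ variables.

The block of a violated constraint holds only the sum at an exit. Lemma 3(3) therefore gives $\mathbb D_0(G)\ge3/4$. Lemma 1 and $q\ge K^{1/11}$ finish the proof. ∎

### D.2 Proof of Corollary 4

Apply Theorem 3 with $\varepsilon=1/200$, $\Delta=1/K$ and $T=K^4$. Write $\tau=c_0K^{1/11}$. Since $1/12+1/200<1/11$, padding $\psi$ ensures that

$$\psi\text{ true}\ \Longrightarrow\ K^{1/12}(1+R_T^*)\le\tau/2,\qquad\qquad\psi\text{ false}\ \Longrightarrow\ R_T^*\ge\tau .$$

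Consider any number $\Gamma$ with $\Gamma\le1+R_T^*\le K^{1/12}\Gamma$. The product $K^{1/12}\Gamma$ is at most $\tau/2$ if $\psi$ is true, and at least $\tau$ if $\psi$ is false. Deciding quantified Boolean formulas is PSPACE-complete, which proves part 1. Comparing a bounded min-max formula with a rational threshold is a problem in PH, which proves part 3.

For part 2, run the algorithm on $T^3$ independent instances drawn from the prior, and average the regrets. The rewards can be simulated to the required precision with exponentially small error. Since $R_T\in[0,T]$, Chebyshev's inequality shows that the average is within 1 of its mean with probability at least $2/3$.

If $\psi$ is true, that mean is at most $\tau/2$, by the assumed guarantee. If $\psi$ is false, it is at least $\tau$, by Theorem 3(3). Comparing the average with $3\tau/4$ decides $\psi$, so PSPACE = BPP.

If the algorithm uses an oracle in PH, the same procedure places PSPACE in BPP relative to that oracle. This class is contained in PH. ∎
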